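# An Elementary Regret Analysis of Bayesian Transmission Scheduling for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the regret bound of Lee and Lee for BALSA, their Bayesian scheduler for asynchronous federated learning (FL). The existing proof relies on confidence sets for all state-action pairs. We use instead that every round reveals a new sample of the channels and data arrivals, whichever devices are scheduled. The only statistical estimate then needed is the variance of an empirical frequency. The proof recovers the stated bound with its constants and improves its order by a factor $\sqrt S$, where $S$ is the number of states. One correction is unavoidable. Lee and Lee define BALSA through the optimal policy of a sampled model, and implement it with a greedy policy that they claim is optimal. We prove the bound for BALSA as defined. For the greedy implementation, we show that both the optimality claim and the bound are false, and we prove a corrected guarantee.

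## I. Introduction

In wireless FL, an access point (AP) can collect updates from only a few devices per round. When learning is asynchronous, the other devices keep training and their undelivered work becomes stale. Lee and Lee [1] modeled this trade-off as a Markov decision process (MDP) with unknown channel and arrival statistics, and proposed the posterior sampling scheduler BALSA. Their main guarantee [1, Theorem 3] is the Bayesian regret bound

$$R(T)\le (H+1)\sqrt{2SAT\log T}+49HS\sqrt{AT\log (AT)}, \tag{1}$$

where $S$ and $A$ count the states and actions and $H$ bounds the value function.

The proof in [1] defers its estimates to Ouyang *et al.* [2], the closest earlier work. There, a confidence set is built around the empirical transition law of each state-action pair, following [3]. An exponential tail inequality controls the failure probabilities, and the confidence widths are then summed over the visits to each pair. The recent minimax analysis for finite horizons [4] also uses confidence sets. The analysis in [5] avoids them, but it changes the resampling schedule and assumes that the posterior concentrates.

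However, the scheduling problem has more structure than a general MDP, because its unknown randomness is observed under every action. Such exogenous inputs are known to make exploration unnecessary in episodic problems [6]–[8]. The obstacle to using this idea for BALSA is that its stages start and end at data-dependent times. We remove the obstacle by *charging the sampling error of each stage to the rounds of the preceding stage*. Each round is charged at most once, so only empirical distributions with deterministic sample sizes remain. Table I compares the two proofs.

**Table I. Comparison of the proofs (√: yes / ×: no)**

| | Confidence sets and tail bounds | Errors summed per state-action pair | Reward may depend on the parameter | Order, up to logarithms ($H\ge1$) |
|---|---|---|---|---|
| [1] via [2] | √ | √ | × | $HS\sqrt{AT}$ |
| This paper | × | × | √ | $H\sqrt{SAT}$ |

The results are as follows.

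- We prove a bound that implies (1) for BALSA with the optimal policy of the sampled model, as it is defined in [1, Sec. IV-C].
- We determine the regret of the greedy implementation [1, Algorithm 2] up to a sublinear term.
- We give a two-device network in which that regret is linear. Hence no proof of (1) can cover the greedy implementation in general.

Several ingredients are borrowed. Comparing the sampled and true models through an empirical one is the method of [9]. From [2] we take the use of this method at stopping times, the telescoping of the Bellman equation, the replacement of a stage length by a bound known in advance, and the counting of stages. All of these steps are proved below. Our argument concerns the network model of [1], not the arbitrary MDPs of [2].

Section II describes the network, and Section III formulates the learning problem. Section IV states the results, and Section V concludes. The proofs are in the appendices.

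## II. Wireless Distributed Learning Network

We use the quantized and truncated model of [1, Sec. IV-A]. There are $U$ devices, of which $W$ are scheduled in each round, with $1\le W<U$. The state in round $t$ is $s^t=(h^t,n^t)$. The channel gain $h_u^t$ of device $u$ lies in a finite set $\mathcal H$. Its number of undelivered samples $n_u^t$ and its number of new samples $m_u^t$ are truncated at a constant $C\ge1$. The state and action spaces are

$$\mathcal S=\mathcal H^U\times\{0,\dots,C\}^U,\qquad \mathcal A=\Big\{a\in\{0,1\}^U:\sum_u a_u=W\Big\}.$$

In particular, $S=|\mathcal S|\ge 2^U\ge4$ and $A=|\mathcal A|\ge2$.

The transmission success indicator $x_u^t$ is a Bernoulli variable with a known mean $p_u(h_u^t)$. The backlog and the effectivity score are

$$n_u^{t+1}=(1-a_u^tx_u^t)\min\{n_u^t+m_u^t,C\},$$

$$F^t=\sum_u\big((1+\gamma)a_u^tx_u^t-\gamma\big)(n_u^t+m_u^t),$$

where $\gamma\in[0,1)$ is the delay cost. The score is normalized as $\bar F^t=\kappa F^t+\kappa_0\in[0,1]$, with $\kappa>0$.

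Define $\xi^t=(h^{t+1},m^t)$, which takes at most $S$ values. We rely on two features of the model in [1].

1. Given the system parameter $\theta$, each $\xi^t$ has the same law $Q_\theta$ and is independent of the past, of $a^t$, and of $x^t$ [1, Sec. II-B and App. B].
2. The AP knows $\xi^t$ at the start of round $t+1$, since it obtains the channel gains and arrival counts of all devices [1, Algorithm 2, lines 8–9].

The arrivals in [1] are Poisson before truncation, but our upper bounds allow any family $Q_\theta$.

## III. Problem Formulation

Let $r^\theta(s,a)$ be the mean normalized score and $P^\theta$ the transition kernel. For $w:\mathcal S\to\mathbb R$, write

$$B_\theta w(s,a)=r^\theta(s,a)+\sum_{s'}P^\theta(s'|s,a)w(s').$$

The optimal average reward $J(\theta)\in[0,1]$ and the value function $v_\theta$ satisfy the Bellman equation

$$J(\theta)+v_\theta(s)=\max_a B_\theta v_\theta(s,a),\qquad s\in\mathcal S. \tag{2}$$

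Let $\pi^*(s,\theta)$ be a maximizer. Adding a constant to $v_\theta$ preserves (2), so we normalize $\min_s v_\theta(s)=0$, as in [2]. All functions of $\theta$ are taken to be measurable.

The initial state is fixed, and the true parameter $\theta^*$ is drawn from an arbitrary prior probability distribution on a set $\Theta$. The Bayesian regret is

$$R(T)=\mathbb E\Big[TJ(\theta^*)-\sum_{t=1}^T r^{\theta^*}(s^t,a^t)\Big].$$

Logarithms are natural unless a base is shown.

## IV. Regret of Bayesian Transmission Scheduling

### A. BALSA: Scheduling with the Optimal Policy of a Sample

Let $M^t(s,a)$ count the visits to $(s,a)$ before round $t$. Stage $k$ starts at round $t_k$ and has length $T_k=t_{k+1}-t_k$, where $t_1=T_0=1$ and

$$t_{k+1}=\min\{t>t_k:\ t>t_k+T_{k-1}\ \text{ or }\ M^t(s,a)>2M^{t_k}(s,a)\text{ for some }(s,a)\}. \tag{3}$$

At round $t_k$, BALSA draws $\theta_k$ from the posterior of $\theta^*$. It then follows $\pi^*(\cdot,\theta_k)$ throughout the stage.

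**Theorem 1.** *Suppose that $\max_s v_\theta(s)\le H$ for all $\theta\in\Theta$. Then, for $T\ge2$, BALSA satisfies*

$$R(T)\le 4(H+1)\sqrt{ST}+2H\sqrt{SAT\log T}. \tag{4}$$

*Moreover, (1) holds for every $T\ge1$.*

*Proof:* See Appendix A. ∎

**Remark 1.** The visit counters play no part in our control of the estimation error. If they are deleted from (3), at most $\sqrt{2T}$ stages start by round $T$. The same proof then replaces the last term of (4) by $H\sqrt{2T}$.

### B. Greedy Implementation of BALSA

The greedy policy $\pi^g(s,\theta)$ schedules the $W$ devices with the largest indices $p_u(h_u)(n_u+\mathbb E_\theta m_u)$. Algorithm 2 of [1] uses $\pi^g$ in place of $\pi^*$, because [1, Theorem 2] asserts that $\pi^g$ is optimal. Let $R^g(T)$ be the regret of this implementation.

If $\pi^g$ always attains the maximum in (2), Theorem 1 applies to it unchanged. Without that property, the following holds.

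**Theorem 2.** *Suppose that for every $\theta\in\Theta$ there are $J^g(\theta)\in[0,1]$ and $v^g_\theta:\mathcal S\to[0,H]$ such that*

$$J^g(\theta)+v_\theta^g(s)=B_\theta v_\theta^g(s,\pi^g(s,\theta)),\qquad s\in\mathcal S.$$

*Then, for $T\ge2$,*

$$\Big|R^g(T)-T\,\mathbb E[J(\theta^*)-J^g(\theta^*)]\Big|\le (H+1)\Big(4\sqrt{ST}+2\sqrt{SAT\log T}\Big).$$

Thus the implementation matches the average reward of the greedy policy with known parameters, called ALSA-PI in [1]. Its regret is sublinear exactly when $J^g(\theta^*)=J(\theta^*)$ almost surely. This can fail for every positive delay cost, however large the truncation constant is.

**Theorem 3.** *Let $U=2$, $W=1$, $C\ge2$, $\gamma\in(0,1)$, and $n^1=0$, with constant error-free channels. Let the Poisson arrival rates $(\lambda_1,\lambda_2)$ have any prior with finite support $\Theta\subset[2,3]\times(0,\gamma/48]$. Then the hypothesis of Theorem 1 holds for some finite $H$, the greedy policy is suboptimal for every $\theta\in\Theta$, and*

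$$\liminf_{T\to\infty}\frac{R^g(T)}{T}\ge\frac{\kappa\gamma}{6}.$$

*Proof of Theorems 2 and 3:* See Appendices B and C. ∎

**Remark 2.** The argument in [1, App. B] needs the greedy policy to minimize the expected backlog in every round. The greedy choice supports only a one-round comparison from a common state, and that comparison cannot be iterated once two policies reach different states. A similar distinction appears in age-of-information scheduling, where greedy optimality is established for symmetric networks [10].

## V. Conclusion and Future Work

The regret bound of BALSA follows from a variance calculation once each stage is charged to its predecessor. The bound requires optimal planning in the sampled model, and greedy planning adds a linear term that can be positive. It remains of interest to find an equally cheap scheduling rule with a provably small gap, and to treat the partially observable network of [1], where arrivals are not reported in every round.

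## Appendix A: Proof of Theorem 1

Fix $T\ge2$. Let $K$ be the number of stages started by round $T$, and cut the last stage at round $T$. Then $\sum_kT_k=T$, where sums over $k$ run from $1$ to $K$. By (3),

$$T_k\le T_{k-1}+1\le 2T_{k-1}. \tag{5}$$

Let $d(Q,Q')=\frac12\sum_\xi|Q(\xi)-Q'(\xi)|$ be the total variation distance, and put $d_k=d(Q_{\theta_k},Q_{\theta^*})$.

The history at the start of round $t$ determines whether $t_k=t$. On that event, $\theta_k$ and $\theta^*$ have the same conditional law. Summing over $t\le T$ gives

$$\mathbb E\big[\mathbf 1_{\{k\le K\}}\varphi(\theta_k,Y)\big]=\mathbb E\big[\mathbf 1_{\{k\le K\}}\varphi(\theta^*,Y)\big] \tag{6}$$

for every bounded measurable $\varphi$ and every $Y$ known just before $\theta_k$ is drawn.

The first lemma is the only statistical estimate in the proof.

**Lemma 1.** $\ \mathbb E\sum_kT_{k-1}d_k\le2\sqrt{ST}$.

*Proof:* Let $\hat Q_t$ be the empirical law of $\xi^1,\dots,\xi^t$, and let $e_t=d(\hat Q_t,Q_{\theta^*})$. Given $\theta^*$, the frequency $\hat Q_t(\xi)$ has mean $Q_{\theta^*}(\xi)$ and variance at most $Q_{\theta^*}(\xi)/t$. By the Cauchy–Schwarz inequality,

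$$\mathbb Ee_t\le\tfrac12\,\mathbb E\sum_\xi\sqrt{Q_{\theta^*}(\xi)/t}\le\tfrac12\sqrt{S/t}.$$

For $2\le k\le K$, apply the triangle inequality once for each round of stage $k-1$:

$$T_{k-1}d_k\le\sum_{t=t_{k-1}}^{t_k-1}d(\hat Q_t,Q_{\theta_k})+\sum_{t=t_{k-1}}^{t_k-1}e_t.$$

The range of summation and all the $\hat Q_t$ in it are known before $\theta_k$ is drawn. By (6), the two sums have the same expectation on $\{k\le K\}$. The stages are disjoint and $T_0d_1\le1$, so

$$\mathbb E\sum_kT_{k-1}d_k\le1+2\sum_{t=1}^T\mathbb Ee_t\le1+\sqrt S\,(2\sqrt T-1)\le2\sqrt{ST}.\qquad∎$$

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ and $\varepsilon=(H+1)\,d(Q_\theta,Q_{\theta'})$. Then $|B_\theta w-B_{\theta'}w|\le\varepsilon$ for every $w:\mathcal S\to[0,H]$, and $|J(\theta)-J(\theta')|\le\varepsilon$.*

*Proof:* Given $(s^t,a^t,\xi^t)=(s,a,\xi)$, the mean of $\bar F^t+w(s^{t+1})$ lies in $[0,H+1]$ and does not depend on the parameter. Its average over $\xi\sim Q_\theta$ is $B_\theta w(s,a)$. This gives the first claim.

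For the second, let $s$ maximize $v_\theta-v_{\theta'}$ and let $a=\pi^*(s,\theta)$. The choice of $s$, the first claim, and (2) give

$$J(\theta)=B_\theta v_\theta(s,a)-v_\theta(s)\le B_\theta v_{\theta'}(s,a)-v_{\theta'}(s)\le J(\theta')+\varepsilon.$$

Exchanging $\theta$ and $\theta'$ completes the proof. ∎

**Lemma 3.** $\ K\le2\sqrt{SAT\log T}$.

*Proof:* Call stage $k$ short if $T_k\le T_{k-1}$. By (3), during each short stage $k<K$ one of the numbers $1+M^t(s,a)$ at least doubles. These $SA$ numbers are nondecreasing and lie in $[1,T]$ for $t\le T$, so there are at most $SA\log_2T$ such stages.

Start a new block of stages at stage 1 and at each short stage. Since $SA\ge8$, the number of blocks is $D\le2+SA\log_2T\le2SA\log T$. Stage lengths strictly increase within a block, so a block of $j_i$ stages occupies at least $j_i^2/2$ rounds. Hence $K^2\le D\sum_ij_i^2\le2DT$. ∎

We now prove (4). In round $t$ of stage $k$, equation (2) reads

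$$J(\theta_k)=B_{\theta_k}v_{\theta_k}(s^t,a^t)-v_{\theta_k}(s^t).$$

By Lemma 2, replacing $B_{\theta_k}$ by $B_{\theta^*}$ changes the right side by at most $(H+1)d_k$. The new right side is the conditional mean of

$$r^{\theta^*}(s^t,a^t)+v_{\theta_k}(s^{t+1})-v_{\theta_k}(s^t),$$

given $\theta^*$ and everything up to the choice of $a^t$. Over one stage, the value differences telescope to a number in $[-H,H]$. Therefore

$$\Big|\mathbb E\Big[\sum_kT_kJ(\theta_k)-\sum_{t=1}^Tr^{\theta^*}(s^t,a^t)\Big]\Big|\le H\,\mathbb EK+(H+1)\,\mathbb E\sum_kT_kd_k. \tag{7}$$

Next, (6) gives $\mathbb E\sum_kT_{k-1}(J(\theta_k)-J(\theta^*))=0$. With (5) and Lemma 2, this yields

$$\begin{aligned}\mathbb E\sum_kT_k\big(J(\theta^*)-J(\theta_k)\big)&=\mathbb E\sum_k(2T_{k-1}-T_k)\big(J(\theta_k)-J(\theta^*)\big)\\&\le(H+1)\,\mathbb E\sum_k(2T_{k-1}-T_k)d_k.\end{aligned} \tag{8}$$

Adding (7) and (8), we obtain

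$$R(T)\le H\,\mathbb EK+2(H+1)\,\mathbb E\sum_kT_{k-1}d_k,$$

and (4) follows from Lemmas 1 and 3.

It remains to deduce (1). If $T\le2SA\log T$, then $R(T)\le T\le\sqrt{2SAT\log T}$, which suffices. Otherwise $T>16\log T$. This forces $T>e^4$, because the convex function $y-16\log y$ is negative at $y=2$ and at $y=e^4$. Hence $4\le\sqrt{2A\log T}$, and each term of (4) is at most the corresponding term of (1). This proves the theorem for $T\ge2$.

*The case $T=1$.* The proof in [1] does not cover this case, since its bound on the number of stages vanishes there. We check it directly. Fix $\theta$ and $h$, and let

$$G(n)=\kappa(1+\gamma)\max_a\sum_ua_up_u(h_u)(n_u+\mathbb E_\theta m_u).$$

By (2), the quantity $\max_ar^\theta(s,a)=G(n)-\kappa\gamma\sum_un_u+\text{const}$ is always within $H$ of $J(\theta)$. At $\bar n=(C,\dots,C)$, emptying a device left out by the maximizer does not change $G$, so $\kappa\gamma C\le2H$. Comparing $\bar n$ with $0$ then gives $G(\bar n)-G(0)\le2(U+1)H$. Since $G(\bar n)\ge2G(0)$, we have $G\le G(\bar n)\le4(U+1)H$. Every action has reward within $G(n)$ of the best one, so $R(1)\le(4U+5)H\le49HS\sqrt{A\log A}$. ∎

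## Appendix B: Proof of Theorem 2

The greedy policy ignores the channel parameters, so we may regard them as sampled together with the arrival rates. Lemmas 1 and 3 and the first claim of Lemma 2 do not depend on the policy. Thus (7) holds with $J^g$ in place of $J$. By (5) and Lemma 1, its right side is at most $H\,\mathbb EK+4(H+1)\sqrt{ST}$.

In place of (8), we use (6) as in [2] to write

$$\mathbb E\sum_kT_k\big(J^g(\theta^*)-J^g(\theta_k)\big)=\mathbb E\sum_k(T_{k-1}+1-T_k)\big(J^g(\theta_k)-J^g(\theta^*)\big).$$

The weights on the right are nonnegative and sum to $K+1-T_K\le K$. The expression therefore has absolute value at most $\mathbb EK$. Adding the two estimates and applying Lemma 3 proves the theorem. ∎

## Appendix C: Proof of Theorem 3

*The hypothesis of Theorem 1.* Equation (2) has a solution for any finite MDP whose states split into a mutually accessible set and a set that is transient under every policy [11]. Here every state with $n_1n_2=0$ can be reached from any state in two rounds with positive probability, by serving the two devices in a suitable order. No other state is ever entered. So (2) is solvable, and a common $H$ exists because $\Theta$ is finite.

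Now fix the true parameter. Let $y^t=n_1^t+n_2^t$ and $\bar m=\mathbb E[m_1^t+m_2^t]$, and let $b^t=n_u^t+m_u^t$ for the device $u$ that is not served in round $t$. Then

$$F^t=m_1^t+m_2^t+y^t-(1+\gamma)b^t,\qquad 0\le y^{t+1}\le b^t. \tag{9}$$

*A lower bound on the optimal score.* Consider the policy that serves device 2 exactly when $n_2^t\ge1$. If it does so in round $t$, then it served device 1 in round $t-1$. Hence $n_1^t=0$, $n_2^{t-1}=0$, and $m_2^{t-1}\ge1$. With $m_2^0=0$, it follows that

$$b^t\le m_2^t+m_1^t\mathbf 1_{\{m_2^{t-1}\ge1\}},\qquad \mathbb Eb^t\le\lambda_2+\lambda_1\lambda_2\le\gamma/12.$$

By (9), the optimal average score is at least $\bar m-\gamma/6$.

*An upper bound on the greedy score.* For every $\theta\in\Theta$,

$$\mathbb E_\theta m_1\ge\mathbb E\min\{\mathrm{Poisson}(2),2\}=2-4e^{-2}>1+\mathbb E_\theta m_2.$$

So, whichever parameter is sampled, the greedy policy serves device 1 whenever $n_2^t\le1$. The same is true if its index uses the untruncated means.

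Put $\alpha_t=\mathbb P[n_2^t=0]$ and $\beta_t=\mathbb P[n_2^t=1]$. Then $\beta_{t+1}\ge e^{-\lambda_2}(\lambda_2\alpha_t+\beta_t)$. Summing over $t\le T$ and using $e^{\lambda_2}-1\le2\lambda_2$ gives

$$\sum_{t=1}^T\alpha_t\le2\sum_{t=1}^T\beta_t+O(1).$$

Since $\alpha_t+\beta_t\le1$, we obtain $\sum_{t\le T}\mathbb Ey^t\ge\sum_{t\le T}(1-\alpha_t)\ge T/3-O(1)$. Summing (9) with $y^1=0$ now yields

$$\sum_{t=1}^T\mathbb EF^t\le T\bar m-\gamma\sum_{t=1}^T\mathbb Ey^t\le T(\bar m-\gamma/3)+O(1).$$

This applies both to the greedy policy with the true parameter and to the greedy implementation of BALSA. Each loses at least $\gamma/6$ per round in the long run. Multiplying by $\kappa$ and averaging over the prior completes the proof. ∎
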